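# The optimal selection rule for conditional sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of a particle Gibbs sampler generates a particle system and selects a trajectory in it, usually by backward sampling. We determine how much can be gained by selecting differently. We consider all the rules which preserve the extended target distribution, including nonreversible rules and rules with a memory that is independent of the trajectory in equilibrium. If a function has integrated autocorrelation time $\tau$ under backward sampling, then no such rule achieves less than $(\tau-1)/2$. We introduce balanced backward sampling, whose asymptotic variance never exceeds that of backward sampling, for any model, any number of particles, and any square-integrable function of the trajectory. On a countably generated state space, with a decreasing step size and a slowly growing memory, it attains the value $(\tau-1)/2$ for all these functions simultaneously. No mixing condition is needed. We also show that, with two particles, Metropolized backward sampling and its coupled version can increase the asymptotic variance by a factor of order $T/\log T$, where $T$ is the time horizon.

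*Key words and phrases:* Asymptotic variance, backward sampling, lifting, Markov chain Monte Carlo, particle Gibbs, Peskun ordering.

## 1. Introduction

### 1.1 Particle Gibbs and its selection step

Conditional sequential Monte Carlo (CSMC; Andrieu, Doucet and Holenstein, 2010) updates a trajectory of a state-space model in two stages. A forward pass surrounds the current trajectory, or *reference*, with $N-1$ new particles at each of $T$ time steps. A *selection rule* then picks one of the $N^T$ trajectories which go through the particles. The standard rule is backward sampling (BS; Whiteley, 2010), which draws from the conditional distribution of the reference given the particle positions. Only the forward pass simulates the model and evaluates the likelihood. When these operations are expensive, one would like the selection rule to make the best possible use of each forward pass.

### 1.2 Forced moves and asymptotic variances

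For a choice between two states, the best reversible rule is that of Metropolis (Peskun, 1973), whereas BS corresponds to that of Barker. Corenflos (2026) therefore inserted the forced move of Liu (1996) into each step of the backward pass. The resulting rules are Metropolized backward sampling (M-BS) and its coupled version (CM-BS). Both improve on BS in update rate and in lag-one autocorrelation at each time step.

The precision of an ergodic average is, however, governed by its asymptotic variance. Corenflos (2026, Section 6) left open whether either rule dominates BS for all square-integrable functions. Behind this question lies a larger one: is there a best selection rule, and what is its variance?

### 1.3 Contributions

We answer both questions for a fixed forward pass. Our class of *admissible* rules (Definition 1) contains the general backward pass of Corenflos (2026). It also allows nonreversible moves, dependence on the iteration number, and an auxiliary memory. For a chain started from the target $\pi$, the smallest asymptotic variance in this class is

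$$\sigma_\star^2(f)=\tfrac12\{\sigma^2_{\rm BS}(f)-\operatorname{var}_\pi(f)\}.$$

Theorem 1 gives the lower bound, in a form which holds for every run length.

To attain it, we propose *balanced backward sampling* (B-BS). A forced move compensates for the last selection only. B-BS records the accumulated errors of all the past selections on a family of features, and tilts the next selection against them. The memory is updated so that the trajectory keeps the distribution $\pi$ exactly (Proposition 1). For all choices of its parameters, B-BS is at least as good as BS in asymptotic variance (Theorem 2). With features of dense span, introduced one after another, and a suitable decreasing step size, its asymptotic variance is $\sigma_\star^2(f)$ for every square-integrable $f$ (Theorem 3). It then dominates every admissible rule, in every model and for every $N\ge2$.

Under strong mixing, the ratio $\sigma_\star^2/\sigma^2_{\rm BS}$ tends to zero as $N$ grows, uniformly in $T$ and $f$, and no reversible kernel can match this for all functions (Corollary 1).

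Finally, Theorem 4 answers the question of Corenflos (2026) in the negative. With $N=2$, both M-BS and CM-BS can be worse than BS by an unbounded factor. Appendix A contains the proofs.

### 1.4 Related work

Chopin and Singh (2015) proved that BS dominates ancestral tracing. Karjalainen et al. (2026) bounded its convergence rate under strong mixing. Łatuszyński and Roberts (2013) showed that the asymptotic variance of Barker's algorithm is at most twice that of Metropolis plus $\operatorname{var}_\pi(f)$. The lower bound of Theorem 1 has the same form, but its proof needs neither reversibility nor a Markovian trajectory process.

The closest result is that of Delmas and Jourdain (2009, Theorem 3.4) on waste recycling. They add a control variate to the average of a multi-proposal sampler. For Barker selection, their variance formula is our expression (5), and its minimum, reached at the solution of the Poisson equation of $f$, is $\sigma_\star^2(f)$. The value is thus known as the variance of an oracle estimator tailored to one function. We show that it bounds all the admissible samplers, and that the plain averages of one sampler attain it for all functions.

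Several ingredients of B-BS are borrowed.

- Steering choices against an accumulated discrepancy is the idea of herding (Welling, 2009). Our linear tilt is that of the self-balancing walk of Alweiss, Liu and Sawhney (2021).
- Keeping a uniform variable in the state, and resetting it to the value which would drive the reverse move, is used by Murray and Elliott (2012) and Neal (2020).
- Our upper bounds use forward and backward martingales, as in Lyons and Zheng (1988).

Neal (2004) and Andrieu and Livingstone (2021) give variance orderings for other nonreversible chains. Self-repellent samplers (Doshi, Hu and Eun, 2023; Hu et al., 2026) also use the past to reduce the variance. They do so by modifying the target along the run, and are outside our class.

## 2. Backward sampling and balancing

### 2.1 The model and the forward pass

We use the setting of Corenflos (2026, Section 2.1). The target is the probability distribution on $\mathsf X^T$ with density

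$$\pi(x_{1:T})\propto m_1(x_1)g_1(x_1)\prod_{t=2}^T m_t(x_{t-1},x_t)g_t(x_t),$$

where the $m_t$ are initial and transition densities and the potentials $g_t$ are positive.

Given a reference, the forward pass places it at uniformly drawn indices $b=b_{1:T}\in[N]^T$. The other particles are drawn independently from $m_1$ at time 1, and from $\sum_iW_{t-1}^im_t(x_{t-1}^i,\cdot)$ at time $t\geq 2$, where $W_t^i\propto g_t(x_t^i)$ are the normalized weights. We write $\mathbf x$ for all the particle positions, and $\mathbf x^l=(x_1^{l_1},\dots,x_T^{l_T})$ for $l\in[N]^T$. BS returns $\mathbf x^l$, with $l$ drawn from

$$\mu_{\mathbf x}(l)=W_T^{l_T}\prod_{t=1}^{T-1}B_t(l_t\mid l_{t+1}),\qquad B_t(i\mid j)\propto W_t^i\,m_{t+1}(x_t^i,x_{t+1}^j).$$

If the reference $X$ has distribution $\pi$, then $b\sim\mu_{\mathbf x}$ conditionally on $\mathbf x$ (Chopin and Singh, 2015; Corenflos, 2026, Lemma 4).

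Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and let $\|\cdot\|$ denote $L^2$ norms. Put $\mu_{\mathbf x}(F)=\sum_l\mu_{\mathbf x}(l)F(\mathbf x^l)$. The Markov operator $P$ of BS satisfies

$$PF(X)=\mathbb E\{\mu_{\mathbf x}(F)\mid X\},\qquad\langle F,PH\rangle=\mathbb E\{\mu_{\mathbf x}(F)\mu_{\mathbf x}(H)\}.$$

It is therefore self-adjoint, with spectrum in $[0,1]$, and

$$\begin{aligned}
\mathbb E\{\mu_{\mathbf x}(F)-PF(X)\}^2&=\langle F,(P-P^2)F\rangle,\\
\mathbb E\{F(X)-\mu_{\mathbf x}(F)\}^2&=\langle F,(I-P)F\rangle=:\mathcal E(F).
\end{aligned}\tag{1}$$

### 2.2 Selection rules with memory

**Definition 1.** An *admissible rule* consists of a probability space $(\mathsf E,\lambda)$ and of Markov kernels $K_{k,\mathbf x}$ on $[N]^T\times\mathsf E$, $k\ge0$, which are measurable in $\mathbf x$ and leave $\mu_{\mathbf x}\otimes\lambda$ invariant.

The state at iteration $k$ is $Z_k=(X_k,E_k)$, a trajectory and a memory. The forward pass is run from $X_k$ with fresh randomness, and gives $(\mathbf x_k,b_k)$. We then draw $(l_k,E_{k+1})\sim K_{k,\mathbf x_k}((b_k,E_k),\cdot)$ and set $X_{k+1}=\mathbf x_k^{l_k}$. Unless stated otherwise, $Z_0\sim\pi\otimes\lambda$.

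Every instance of Algorithm 1 of Corenflos (2026) is admissible, with a trivial memory, because the proof of its reversibility shows that $b$ and $l$ are exchangeable given $\mathbf x$. This includes ancestral tracing, BS, M-BS, and CM-BS. An admissible rule may also use full knowledge of the model and of the function to be integrated.

### 2.3 A transport map for the memory

For B-BS, $\lambda$ is the distribution of an infinite sequence of independent uniforms on $(-1,1)$. Let $c$ be a finitely supported sequence with $\sum_j|c_j|\le1/2$, and let $\lambda_c(\mathrm de)=(1+c\cdot e)\lambda(\mathrm de)$. Define

$$\Psi_c(e)_j=e_j-\frac{\tilde c_j}{2}(1-e_j^2),\qquad\tilde c_j=\frac{c_j}{1+\sum_{i<j}c_ie_i}.\tag{2}$$

This is the transformation of Rosenblatt (1952) for $\lambda_c$.

**Lemma 1.** *We have $|\tilde c_j|\le\min\{1/2,2|c_j|\}$. The map $\Psi_c$ is a bijection of $(-1,1)^{\mathbb N}$ which sends $\lambda_c$ to $\lambda$.*

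The inverse image $e$ of $u$ is computed one coordinate at a time, by $e_j=(2u_j+\tilde c_j)/\{1+(1+2\tilde c_ju_j+\tilde c_j^2)^{1/2}\}$.

### 2.4 Balanced backward sampling

The rule has three parameters:

- measurable *features* $\varphi_j:\mathsf X^T\to[0,\omega_j]$, $j\ge1$, with $\sum_j\omega_j\le1$;
- nonincreasing step sizes $\theta_k\in(0,1/2]$;
- nondecreasing integers $d_k$, the numbers of features in use.

**Algorithm 1** (Iteration $k$ of CSMC with B-BS). Given the reference and the memory $e$:

(a) Run the forward pass to obtain $\mathbf x$ and $b$.

(b) Compute $\mu_{\mathbf x}(\varphi_j)$ for $j\le d_k$. For $i\in[N]^T$, let $r(i)$ have the coordinates $r_j(i)=\varphi_j(\mathbf x^i)-\mu_{\mathbf x}(\varphi_j)$ for $j\le d_k$, and zero for $j>d_k$.

(c) Draw $l$ with probability $\mu_{\mathbf x}(l)\{1-\theta_k\,r(l)\cdot e\}$.

(d) Set $u=\Psi_{-\theta_kr(l)}(e)$ and $e'=\Psi^{-1}_{\theta_kr(b)}(u)$.

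(e) Return $\mathbf x^l$ and $e'$.

The numbers in step (c) are probabilities, because $r$ has mean zero under $\mu_{\mathbf x}$ and $\sum_j|r_j(i)|\le1$. To draw from them, propose $l$ by BS and accept it with probability $\{1-\theta_kr(l)\cdot e\}/(1+\theta_k)$. This takes $1+\theta_k\le3/2$ backward passes on average. Only the first $d_k$ coordinates of the memory are read or modified.

If a feature is a sum or a product over $t$ of functions of $x_t$, then $\mu_{\mathbf x}(\varphi_j)$ is obtained in $O(N^2T)$ operations by matrix–vector products with the $B_t$. Steps (b) to (e) neither simulate the model nor evaluate a potential.

## 3. Validity

The tilt makes $l$ depend on the memory. Step (d) removes this dependence, and creates the opposite dependence on $b$.

**Proposition 1.** *Fix $\mathbf x$, let $(b,e)\sim\mu_{\mathbf x}\otimes\lambda$, and run steps (b) to (d) of Algorithm 1. Then $(b,l,e')$ has the distribution*

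$$\mu_{\mathbf x}(b)\,\mu_{\mathbf x}(l)\,\{1+\theta_k\,r(b)\cdot e'\}\,\lambda(\mathrm de').\tag{3}$$

*In particular, B-BS is admissible, and $b$ and $l$ are independent given $\mathbf x$.*

**Lemma 2.** *Under any admissible rule, $Z_k\sim\pi\otimes\lambda$ for all $k$. The pairs $(\mathbf x_k,Z_k)$ and $(\mathbf x_k,Z_{k+1})$ have the same distribution. This distribution does not depend on $k$, and under it the memory is independent of the particles and the trajectory.*

Two consecutive trajectories thus have exactly the same joint distribution under B-BS as under BS. The two rules have the same update rates, jump distances, and lag-one autocorrelations. They differ only at longer lags.

## 4. Comparison of the selection rules

For $f\in L^2(\pi)$, let $\bar f=f-\pi(f)$ and

$$S_n(f)=\sum_{k=0}^{n-1}\bar f(X_k),\qquad v_n(f)=\frac{\mathbb E\,S_n(f)^2}{n},\qquad\gamma_i(f)=\langle\bar f,P^i\bar f\rangle\ge0.$$

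The asymptotic variance of a rule is the limit of $v_n(f)$. The $\gamma_i$ always refer to BS. We set, with values in $[0,\infty]$,

$$\sigma_\star^2(f)=\sum_{i\ge1}\gamma_i(f),\qquad\sigma^2_{\rm BS}(f)=\operatorname{var}_\pi(f)+2\sigma_\star^2(f).$$

### 4.1 A lower bound for all the rules

**Theorem 1.** *For every admissible rule, every $f\in L^2(\pi)$, and every $n\ge1$,*

$$v_n(f)\ge\sum_{i\ge1}\Bigl(1-\frac1n\Bigr)^{i-1}\gamma_i(f).$$

*Hence $\liminf_nv_n(f)\ge\sigma_\star^2(f)$.*

To interpret the bound, suppose that $\bar f=(I-P)F$. Then

$$\bar f(X_k)=\{\mu_{\mathbf x_k}(F)-PF(X_k)\}+\{F(X_k)-\mu_{\mathbf x_k}(F)\}.\tag{4}$$

The first term is the noise of the forward pass. It is a martingale difference under every rule, with variance $\sigma_\star^2(f)$ by (1). The second is the noise of the selection. Theorem 1 says that an admissible rule cannot use the second term to offset the first. The most it can do is to make the second terms cancel among themselves.

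### 4.2 Domination and optimality

For $G\in L^2(\pi)$, let

$$V(f,G)=\sigma^2_{\rm BS}(f)-2\langle\bar f,G\rangle+\mathcal E(G),\tag{5}$$

and define the accumulated selection error

$$R_n(G)=\sum_{k=0}^{n-1}\{G(X_k)+G(X_{k+1})-2\mu_{\mathbf x_k}(G)\}.$$

**Proposition 2.** *Under B-BS, for all $f,G\in L^2(\pi)$ with $\sigma^2_{\rm BS}(f)<\infty$, and all $n\geq 1$,*

$$\|S_n(f)\|\le\bigl(\sqrt n+\tfrac12\bigr)V(f,G)^{1/2}+\|\bar f\|+\tfrac12\|R_n(G)\|.$$

The reason is that the tilts in step (c) and in (3) have opposite signs. The drifts which they create forwards and backwards in the iterations cancel. Taking $G=0$ shows that balancing is safe, however poorly the features are chosen.

**Theorem 2.** *Under B-BS with any parameters as in Section 2.4, for every $f\in L^2(\pi)$ and every $n\ge1$,*

$$v_n(f)\le\Bigl(1+\frac{3}{2\sqrt n}\Bigr)^2\sigma^2_{\rm BS}(f).$$

This includes constant $\theta_k$ and $d_k$, for which $(Z_k)$ is a homogeneous Markov chain.

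The gain comes from an approximate conservation law. To first order, step (d) adds $\theta_k\{r_j(b)+r_j(l)\}$ to $\log\{(1+e_j)/(1-e_j)\}$. The distribution of this logarithm does not change along the run, so the errors cannot accumulate.

**Lemma 3.** *There is an absolute constant $C$ such that, under B-BS, for every $j$ for which $k_j=\min\{k:d_k\ge j\}$ is finite,*

$$\|R_n(\varphi_j)\|\le2k_j+C\Bigl(\frac1{\theta_{n-1}}+\sum_{k<n}\theta_k^2\Bigr).$$

With $\theta_k=(k+1)^{-1/3}/2$, this is $O(n^{1/3})$, which is negligible compared with $\sqrt n$.

**Theorem 3.** *Consider B-BS with $\theta_k=(k+1)^{-1/3}/2$. Let $\mathcal H$ be the linear span of the features which are eventually used, and let $f\in L^2(\pi)$.*

(i) *We have $\limsup_nv_n(f)\le\inf_{G\in\mathcal H}V(f,G)$.*

(ii) *If $\mathcal H$ is dense in $L^2(\pi)$, then $\lim_nv_n(f)=\sigma_\star^2(f)$.*

(iii) *If moreover $\sigma_\star^2(f)<\infty$, then $n^{-1/2}S_n(f)$ converges in distribution to $\mathcal N(0,\sigma_\star^2(f))$. This remains true if $Z_0\sim\nu\otimes\lambda$, for any $\nu$ absolutely continuous with respect to $\pi$.*

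Suppose that the $\sigma$-field of $\mathsf X$ is generated by a countable algebra. Enumerate the rectangles $A_1,A_2,\dots$ of $\mathsf X^T$ with sides in this algebra, take $\varphi_j=2^{-j}\mathbf 1_{A_j}$, and let $d_k\to\infty$, as slowly as desired. Then $\mathcal H$ is dense for every $\pi$. By Theorems 1 and 3, this one choice of parameters is optimal for all models on $\mathsf X^T$, all $N\ge2$, and all square-integrable functions.

Finitely many features already give an explicit gain. If $f\in\mathcal H$ and $0<\sigma^2_{\rm BS}(f)<\infty$, then optimizing (5) over the multiples of $f$ gives

$$\limsup_nv_n(f)\le\sigma^2_{\rm BS}(f)-\frac{\operatorname{var}_\pi(f)}{1-\gamma_1(f)/\gamma_0(f)}.$$

With one feature for each state $x_t$, this holds at all the time steps together.

**Corollary 1.** *Let $\rho$ be the norm of $P$ on the centred functions of $L^2(\pi)$, and suppose that $\rho<1$. Then*

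$$\sigma_\star^2(f)\le\frac{\rho}{1+\rho}\,\sigma^2_{\rm BS}(f)\le\frac{\rho}{1-\rho}\operatorname{var}_\pi(f).$$

*By contrast, under every $\pi$-reversible Markov kernel, the asymptotic variance of an indicator $\mathbf 1_A$ is at least $\{1-2\pi(A)\}\operatorname{var}_\pi(\mathbf 1_A)$.*

Suppose that the $m_t$ and $g_t$ are bounded above and below by positive constants. Karjalainen et al. (2026, Theorem 1 and Proposition 2) proved that $\rho=O(N^{-1/2}\log^2N)$ as $N\to\infty$, uniformly in $T$. The optimal rule then beats independent sampling by a factor which diverges with $N$. No reversible kernel can do so for indicators of sets of probability at most $1/4$, say.

### 4.3 Forced moves can increase the variance

The only property of M-BS and CM-BS that we need, besides their reversibility, is the following (Corenflos, 2026, Sections 2.1 and 2.2). If $N=2$, $l_{t+1}=b_{t+1}$, and $B_t(\cdot\mid b_{t+1})$ is uniform, then both rules select $l_t\ne b_t$.

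**Theorem 4.** *Let $N=2$ and $T=4L$, with $L\ge8$. There are a model with four states and positive potentials, and a function $f$ of the trajectory with values in $\{-1,1\}$, such that*

$$\sigma^2_{\rm BS}(f)\le66,\qquad\min\{\sigma^2_{\text{M-BS}}(f),\,\sigma^2_{\text{CM-BS}}(f)\}\ge\frac{T}{8\log T}-2.$$

In this model, each half of the trajectory is almost always offered exactly one change of a binary variable. The forced moves accept both changes, so that they nearly conserve the total parity. BS accepts each change with probability $1/2$, and forgets the parity at once.

Together with Proposition 1 and Theorem 3, this shows that higher update rates are neither necessary nor sufficient for a smaller asymptotic variance.

## 5. Illustration

We give two models which factorize across time, in which all the variances are explicit. In both, $f$ is a function of one state $x_t$, with unit variance.

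In the first, the potentials are constant and $m_t(x,\cdot)$ does not depend on $x$. Then $P\bar f=\bar f/N$, whereas CM-BS returns independent trajectories (Corenflos, 2026, Section 4.3).

In the second, $N=2$, $\mathsf X=\{0,1\}$, the transitions are uniform, $g_t(1)=p\in(0,1/2]$, and $g_t(0)=1-p$. Under BS, $x_t$ follows a two-state chain with second eigenvalue $1/2$. Under CM-BS, it follows an independent Metropolis–Hastings chain (Corenflos, 2026, Proposition 4), with second eigenvalue $1-1/\{2(1-p)\}$.

| Asymptotic variance | BS | CM-BS | Optimal B-BS |
|---|---|---|---|
| Equal weights, $N$ particles | $(N+1)/(N-1)$ | $1$ | $1/(N-1)$ |
| Two states, $N=2$ | $3$ | $3-4p$ | $1$ |

In the first model, the single trajectory selected by B-BS is asymptotically worth all the $N-1$ new particles. In the second, the benefit of the forced move disappears as the weights become uneven, whereas B-BS remains as precise as independent sampling.

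## 6. Discussion

When BS mixes slowly, no admissible rule gains much more than a factor of two. Larger improvements must then come from elsewhere, for example from the proposals or from a forward pass which itself uses the memory. When BS mixes quickly, most of its variance is selection noise, and B-BS removes it.

The proofs of Theorems 1 to 3 use two properties of CSMC. The forward pass depends on the past only through the reference, and $b\sim\mu_{\mathbf x}$ given the conditioning variables. The theorems therefore also hold, with BS and admissibility defined relative to the new conditioning variables, in the following settings.

- For potentials of two states and general resampling schemes, use the forward pass with ancestor sampling of Corenflos (2026, Appendix C), and add the ancestor indices to $\mathbf x$.
- For particle Gibbs with a parameter drawn from its full conditional distribution before each forward pass, add the parameter to $\mathbf x$.

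Our optimality statement counts forward passes, and is asymptotic in $n$ for a fixed model. The arithmetic cost of an iteration of the optimal rule grows with $d_k$. The remainder given by Lemma 3 is of order $n^{1/3}\sum_j|\beta_j|$ for $G=\sum_j\beta_j\varphi_j$, so that the gain appears later when many features share the budget $\sum_j\omega_j\le1$. Theorem 2 has no such dependence. We do not know whether the optimum can be approached at all the time steps together after a number of iterations which does not grow with $T$.

## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proc. 53rd ACM Symposium on Theory of Computing*.

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72** 269–342.

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49** 1958–1981.

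Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.

Delmas, J.-F. and Jourdain, B. (2009). Does waste recycling really improve the multi-proposal Metropolis–Hastings algorithm? *J. Appl. Probab.* **46** 938–959. Numbering as in arXiv:math/0611949.

Doshi, V., Hu, J. and Eun, D. Y. (2023). Self-repellent random walks on general graphs. *Proc. 40th International Conference on Machine Learning*.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hu, J., Chen, L., Kim, G., Choi, J., Han, B. and Eun, D. Y. (2026). Score-repellent Monte Carlo. arXiv:2604.22948.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2026). Mixing time of the conditional backward sampling particle filter. *J. R. Stat. Soc. B* **88** 1087–1106. Numbering as in arXiv:2312.17572.

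Łatuszyński, K. and Roberts, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* **15** 237–247.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

Murray, I. and Elliott, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

Neal, R. M. (2004). Improving asymptotic variance of MCMC estimators: non-reversible chains are better. arXiv:math/0407281.

Neal, R. M. (2020). Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

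Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82** 93–133.

Welling, M. (2009). Herding dynamical weights to learn. *Proc. 26th International Conference on Machine Learning*.

Whiteley, N. (2010). Discussion of Andrieu, Doucet and Holenstein (2010). *J. R. Stat. Soc. B* **72** 306–307.

## Appendix A: Proofs

We write $\mu_k$ for $\mu_{\mathbf x_k}$. Let $\mathcal F_k$ be generated by $Z_0$ and the variables of the iterations $0,\dots,k-1$. Let $\mathcal G_k$ be generated by $Z_k$ and the variables of the iterations $k,k+1,\dots$. These two $\sigma$-fields are conditionally independent given $Z_k$.

Let $\nu_f$ be the spectral measure of $\bar f$ for $P$, so that

$$\sigma_\star^2(f)=\int_{[0,1]}\frac{s}{1-s}\,\nu_f(\mathrm ds),\qquad\sigma^2_{\rm BS}(f)=\int_{[0,1]}\frac{1+s}{1-s}\,\nu_f(\mathrm ds).\tag{6}$$

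Both $\sigma_\star$ and $\sigma_{\rm BS}$ satisfy the triangle inequality. When $\sigma^2_{\rm BS}(f)<\infty$, we let $f_m$ be the spectral projection of $\bar f$ on $[0,1-1/m]$, and we let $F_m$ solve $(I-P)F_m=f_m$ in the same spectral subspace. By (6), $\|\bar f-f_m\|\le\sigma_{\rm BS}(\bar f-f_m)\to0$.

**Proof of Lemma 1.** The denominator of $\tilde c_j$ is at least $1/2+|c_j|$, which gives the bound. For fixed $e_{1:j-1}$, the map $e_j\mapsto\Psi_c(e)_j$ fixes $\pm1$ and has derivative $1+\tilde c_je_j\ge1/2$. Hence $\Psi_c$ can be inverted coordinate by coordinate.

Under $\lambda_c$, the vector $e_{1:j}$ has density $1+\sum_{i\le j}c_ie_i$ with respect to the uniform distribution. The conditional density of $e_j$ given $e_{1:j-1}$ is thus $(1+\tilde c_je_j)/2$, and its distribution function is $\{1+\Psi_c(e)_j\}/2$. So $\Psi_c(e)_j$ is uniform and independent of $e_{1:j-1}$, and hence of the earlier coordinates of $\Psi_c(e)$. ∎

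**Proof of Proposition 1.** By step (c), $(b,l,e)$ has the distribution $\mu_{\mathbf x}(b)\mu_{\mathbf x}(l)\lambda_{-\theta_kr(l)}(\mathrm de)$. By Lemma 1, conditionally on $(b,l)$, we have $u\sim\lambda$ and then $e'\sim\lambda_{\theta_kr(b)}$. This is (3). Summing over $b$ gives $\mu_{\mathbf x}\otimes\lambda$, since $r$ is centred. Integrating over $e'$ gives $\mu_{\mathbf x}\otimes\mu_{\mathbf x}$. ∎

**Proof of Lemma 2.** Suppose that $Z_k\sim\pi\otimes\lambda$. The forward pass does not use $E_k$, so $(b_k,E_k)\sim\mu_k\otimes\lambda$ given $\mathbf x_k$. By Definition 1, the same holds for $(l_k,E_{k+1})$. The claims follow by induction. ∎

**Proof of Theorem 1.** For $F\in L^2(\pi)$, let

$$D_k=\mu_k(F)-PF(X_k),\qquad D_k^*=\mu_k(F)-PF(X_{k+1}).$$

We have $\mathbb E(D_k\mid\mathcal F_k)=0$. By Lemma 2, $\mathbb E(D_k^*\mid\mathcal G_{k+1})=\mathbb E(D_k^*\mid Z_{k+1})=0$.

Let $M=PF(X_0)+\sum_{k<n}D_k$. For each $j<n$, telescoping gives

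$$M=\sum_{k<j}D_k^*+PF(X_j)+\sum_{j\le k<n}D_k.$$

Both sums are orthogonal to $\bar f(X_j)$. Hence $\mathbb E\{S_n(f)M\}=n\langle\bar f,PF\rangle$. By (1) and the martingale property,

$$\mathbb EM^2=\|PF\|^2+n\langle F,(P-P^2)F\rangle=n\bigl\langle PF,\{I-(1-1/n)P\}F\bigr\rangle.$$

Choose $F=\sum_{i\ge0}(1-1/n)^iP^i\bar f$. Then $\mathbb EM^2=n\langle\bar f,PF\rangle$, and the Cauchy–Schwarz inequality gives $v_n(f)\ge\langle\bar f,PF\rangle$. This is the first claim. The second follows by monotone convergence. ∎

**Proof of Proposition 2.** Both sides of the inequality for $f_m$ converge to those for $f$. We may therefore assume that $f=\bar f=(I-P)F$ with $F\in L^2(\pi)$. Let $H=F-G$ and

$$\begin{aligned}
w_k&=\mu_k(F)-PF(X_k)+H(X_{k+1})-\mu_k(H),\\
w_k^*&=\mu_k(F)-PF(X_{k+1})+H(X_k)-\mu_k(H).
\end{aligned}$$

Because $H-PF=f-G$,

$$2S_n(f)=\sum_{k<n}(w_k+w_k^*)+R_n(G)+f(X_0)-f(X_n).\tag{7}$$

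Given $\mathbf x_k$, the indices $b_k$ and $l_k$ are independent with distribution $\mu_k$. Since $\sigma^2_{\rm BS}(f)=\langle F,(I-P^2)F\rangle$, it follows from (1) that

$$\mathbb Ew_k^2=\mathbb E(w_k^*)^2=\langle F,(P-P^2)F\rangle+\mathcal E(H)=V(f,G).\tag{8}$$

The variables $w_k-\mathbb E(w_k\mid\mathcal F_k)$ are martingale differences, and the variables $w_k^*-\mathbb E(w_k^*\mid\mathcal G_{k+1})$ are reverse martingale differences. By (8), each family has a sum over $k<n$ of norm at most $\{nV(f,G)\}^{1/2}$.

It remains to bound the sum of the conditional expectations. Let

$$h_j(x)=\mathbb E\{\operatorname{cov}_{\mu_0}(H,\varphi_j)\mid X_0=x\},\qquad U_{k,j}=E_{k,j}\,h_j(X_k),\qquad\kappa_{k,j}=\theta_k\mathbf 1\{j\le d_k\},$$

where $E_{k,j}$ is the $j$th coordinate of $E_k$. By step (c), by (3), and by Lemma 2,

$$\mathbb E(w_k\mid\mathcal F_k)=-\sum_j\kappa_{k,j}U_{k,j},\qquad\mathbb E(w_k^*\mid\mathcal G_{k+1})=\sum_j\kappa_{k,j}U_{k+1,j}.$$

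Set $\kappa_{-1,j}=0$, and redefine $\kappa_{n,j}=0$. The sum over $k<n$ of these conditional expectations is then

$$\sum_j\sum_{k=0}^n(\kappa_{k-1,j}-\kappa_{k,j})\,U_{k,j}.\tag{9}$$

For each $j$, the sequence $\kappa_{k,j}$ increases at most once, to a value at most $1/2$, and then decreases to zero. Its total variation is at most one. Moreover, $|\operatorname{cov}_{\mu_0}(H,\varphi_j)|\le\omega_j\operatorname{var}_{\mu_0}(H)^{1/2}$, so that $\|U_{k,j}\|\le\omega_j\mathcal E(H)^{1/2}$ by (1). The norm of (9) is thus at most $\mathcal E(H)^{1/2}\le V(f,G)^{1/2}$. The triangle inequality in (7) concludes the proof. ∎

**Proof of Theorem 2.** There is nothing to prove if $\sigma^2_{\rm BS}(f)=\infty$. Otherwise, take $G=0$ in Proposition 2 and use $\|\bar f\|\le\sigma_{\rm BS}(f)$. ∎

**Proof of Lemma 3.** The terms $k<k_j$ of $R_n(\varphi_j)$ contribute at most $2k_j$, so we consider $k_j\le k<n$. All the $O(\cdot)$ terms below are bounded with absolute constants.

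Let $Y(z)=\log\{(1+z)/(1-z)\}$. For $|a|\le1/2$ and $|z|<1$,

$$\begin{aligned}
Y\Bigl(z-\frac a2(1-z^2)\Bigr)-Y(z)&=\log\Bigl(1-\frac{a(1-z)}2\Bigr)-\log\Bigl(1+\frac{a(1+z)}2\Bigr)\\
&=-a+\frac{a^2z}{2}+O(|a|^3).
\end{aligned}$$

Take $c=sr$ in (2), with $|s|\le1/2$ and $\sum_i|r_i|\le1$. Then $\tilde c_j=sr_j-s^2r_j\sum_{i<j}r_ie_i+O(|s|^3)$, and therefore

$$Y(\Psi_{sr}(e)_j)=Y(e_j)-sr_j+s^2Q(r,e)+O(|s|^3),\qquad Q(r,e)=r_j\Bigl(\sum_{i<j}r_ie_i+\frac{r_je_j}2\Bigr).$$

We have $|Q|\le1$ and $|Q(r,e)-Q(r,e')|\le\sup_i|e_i-e_i'|$.

Step (d) states that $\Psi_{-\theta_kr(l_k)}(E_k)=\Psi_{\theta_kr(b_k)}(E_{k+1})$. Applying the expansion to both sides gives, with $Y_k=Y(E_{k,j})$,

$$r_j(b_k)+r_j(l_k)=\frac{Y_{k+1}-Y_k}{\theta_k}+\theta_k\{Q(r(b_k),E_{k+1})-Q(r(l_k),E_k)\}+O(\theta_k^2).\tag{10}$$

The left-hand side is the $k$th term of $R_n(\varphi_j)$.

*The first term of (10).* By Lemma 2, each $Y_k$ has the standard logistic distribution. The sequence $1/\theta_k$ is nondecreasing. Summation by parts therefore bounds the norm of the sum of these terms by $2\|Y_0\|/\theta_{n-1}$.

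*The second term of (10).* Let $\bar Q_k(e)=\sum_i\mu_k(i)Q(r(i),e)$. By step (c) and by (3),

$$\begin{aligned}
\mathbb E\{Q(r(l_k),E_k)\mid\mathcal F_k,\mathbf x_k\}&=\bar Q_k(E_k)+O(\theta_k),\\
\mathbb E\{Q(r(b_k),E_{k+1})\mid\mathcal G_{k+1},\mathbf x_k\}&=\bar Q_k(E_{k+1})+O(\theta_k).
\end{aligned}$$

By Lemma 1, $\sup_i|E_{k+1,i}-E_{k,i}|\le2\theta_k$, so these two conditional expectations differ by $O(\theta_k)$. The expression in braces in (10) is thus $\xi_k^*-\xi_k+O(\theta_k)$. Here the $\xi_k$ are martingale differences, the $\xi_k^*$ are reverse martingale differences, and all are bounded by 2.

The last two terms of (10) consequently have a sum of norm at most $4(\sum_{k<n}\theta_k^2)^{1/2}+O(\sum_{k<n}\theta_k^2)$. The claim follows, because $\sqrt y\le1+y$ and $1/\theta_{n-1}\ge2$. ∎

**Proof of Theorem 3.** If $\sigma^2_{\rm BS}(f)=\infty$, then (i) is trivial and (ii) follows from Theorem 1. Assume that it is finite.

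(i) For $G\in\mathcal H$, Lemma 3 and the linearity of $R_n$ give $\|R_n(G)\|=O(n^{1/3})$. Now apply Proposition 2.

(ii) The map $G\mapsto V(f,G)$ is continuous on $L^2(\pi)$. Its infimum over $\mathcal H$ is therefore at most

$$V(f,F_m)=\sigma^2_{\rm BS}(f)-\int_{[0,1-1/m]}\frac{\nu_f(\mathrm ds)}{1-s},$$

which tends to $\sigma_\star^2(f)$ by (6). Theorem 1 gives the matching lower bound.

(iii) We first establish a law of large numbers. The weights are positive, so a non-reference lineage can follow any path of positive target density, and BS can select it. Hence $\pi\ll P(x,\cdot)$ for $\pi$-almost every $x$. It follows that $\mathcal E(F)=0$ only for constant $F$, so the range of $I-P$ is dense among the centred functions. For $h$ in this range, $\|S_n(h)\|/n\to0$ by Theorem 2. Because $\|S_n(h)\|/n\le\|h\|$, this convergence extends to all $h\in L^2(\pi)$.

Now let $f=(I-P)G$ with $G\in\mathcal H$, and let $D_k=\mu_k(G)-PG(X_k)$. By (4),

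$$S_n(f)=\sum_{k<n}D_k+\tfrac12\{R_n(G)+G(X_0)-G(X_n)\}.$$

The last term is $o(\sqrt n)$ in $L^2$. The $D_k$ are bounded martingale differences. Their conditional variances are $h(X_k)$, for a bounded function $h$ with $\pi(h)=\sigma_\star^2(f)$. The law of large numbers and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) give the claim for such $f$.

For general $f$ and $G\in\mathcal H$,

$$\sigma_{\rm BS}\{\bar f-(I-P)G\}\le\sigma_{\rm BS}(\bar f-f_m)+\|F_m-G\|,$$

which can be made arbitrarily small. By Theorem 2, $n^{-1/2}S_n(f)$ is then approximated in $L^2$ by $n^{-1/2}S_n((I-P)G)$, uniformly in $n$. Since $\sigma_\star\le\sigma_{\rm BS}$, the limiting variances converge too. This proves the claim for $f$.

Finally, if $Z_0\sim\nu\otimes\lambda$, the distribution of the whole run is absolutely continuous with respect to the one above. The law of large numbers and the approximations therefore remain valid in probability. The $D_k$ are still bounded martingale differences with the same conditional variances, so the argument applies. ∎

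**Proof of Corollary 1.** The measure $\nu_f$ is supported on $[0,\rho]$, so the first claim follows from (6).

Let $K$ be a $\pi$-reversible kernel, and let $\mathcal E_K(f)=\frac12\mathbb E\{f(X_1)-f(X_0)\}^2$ for its stationary chain. Jensen's inequality, applied to the convex function $(1+s)/(1-s)$ and the normalized spectral measure of $\bar f$ for $K$, gives

$$\sigma_K^2(f)\ge\frac{2\operatorname{var}_\pi(f)^2}{\mathcal E_K(f)}-\operatorname{var}_\pi(f)\tag{11}$$

for nonconstant $f$. The second claim follows from $\mathcal E_K(\mathbf 1_A)\le\pi(A)$. ∎

**Proof of Theorem 4.** Let $\varepsilon\in(0,1)$ solve $(1-\varepsilon)^{2L}=\varepsilon$. Then $\varepsilon\le(\log L)/(2L)$. Indeed, otherwise $\varepsilon\le e^{-2L\varepsilon}<1/L\le(\log L)/(2L)$, a contradiction.

*The model.* Let $\mathsf X=\{0,1,\circ,\dagger\}$ and $\eta,\zeta\in(0,1)$. Split the time steps into two blocks of length $2L$. The transitions are

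$$\begin{aligned}
m_1=m_t(\circ,\cdot)&=(1-\varepsilon)\delta_0+\varepsilon\delta_1,&\qquad m_t(0,\cdot)&=\delta_\circ,\\
m_t(1,\cdot)&=\eta\delta_\circ+(1-\eta)\delta_\dagger,&m_t(\dagger,\cdot)&=\delta_\dagger,
\end{aligned}$$

except that $m_{2L+1}(\dagger,\cdot)=m_1$. The potentials are $g_t(0)=g_t(\circ)=1$, $g_t(1)=1/\eta$, and $g_t(\dagger)=1/\eta^2$, except that $g_{2L}(\dagger)=g_{4L}(\dagger)=\zeta$. Let $f$ be $-1$ raised to the number of states equal to 1.

We let $\zeta\to0$ and then $\eta\to0$. Call a path *good* if it avoids $\dagger$. Any other path is at $\dagger$ at the end of a block, so its probability vanishes with $\zeta$. A good path has a bit at each odd time and $\circ$ at each even time. Because

$$g_t(0)m_{t+1}(0,\circ)=g_t(1)m_{t+1}(1,\circ)=1,\tag{12}$$

the $2L$ bits are independent Bernoulli variables of parameter $\varepsilon$ under the limit of $\pi$. In this limit, $\pi(f)=(1-2\varepsilon)^{2L}\in[0,\varepsilon^2]$.

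*The limiting updates.* Take a good reference and consider one block. At each odd time, the second particle draws a fresh Bernoulli bit, until the first time $\tau$ at which one of the two particles equals 1. Before $\tau$, the two particles coincide. With probability tending to one, the second particle equals $\dagger$ from time $\tau+1$ to the end of the block. This is because a particle at 1 outweighs a particle at 0, and a particle at $\dagger$ outweighs all the others inside a block.

The output is good in the limit, so $l_t=b_t$ at these later times. By (12), $B_\tau(\cdot\mid b_{\tau+1})$ is uniform. The two blocks are therefore updated independently, as follows.

> Given the bits $y\in\{0,1\}^L$, draw independent Bernoulli bits $z\in\{0,1\}^L$ of parameter $\varepsilon$. Find the first $i$, if any, with $\max\{y_i,z_i\}=1$. Replace $y_i$ by $z_i$, with probability 1 under M-BS and CM-BS, and with probability $1/2$ under BS.

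Say that a block *fails* if there is no such $i$, or if $y_i=z_i=1$. In equilibrium, this has probability at most

$$(1-\varepsilon)^{2L}+\frac{\varepsilon^2}{1-(1-\varepsilon)^2}\le2\varepsilon.$$

*The forced moves.* If neither block fails, exactly two bits change and $f$ is unchanged. Hence $\mathcal E_K(f)\le8\varepsilon$ in the limit, for both rules. They are reversible (Corenflos, 2026, Proposition 1). In the limit, the right-hand side of (11) is at least

$$\frac{(1-\varepsilon^4)^2}{4\varepsilon}-1>\frac1{4\varepsilon}-2\ge\frac{T}{8\log T}-2.$$

The lower bound thus holds for small enough $\eta$ and then small enough $\zeta$.

*Backward sampling in the limit.* Unless both blocks fail, $f$ changes sign with probability $1/2$. Hence $\gamma_1(f)\le4\varepsilon^2$.

To bound the spectral gap of one block, arrange $\{0,1\}^L$ in a tree rooted at the zero vector. The parent of $y\ne0$ is obtained by erasing its first 1. If this 1 is at position $i$, the chain moves from $y$ to its parent with probability $(1-\varepsilon)^i/2$. The subtree rooted at $y$ has $(1-\varepsilon)^{-(i-1)}$ times the mass of $y$. The stationary flow from $y$ to its parent is therefore at least $(1-\varepsilon)^{2L}/2=\varepsilon/2$ times the mass of this subtree.

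A set which does not contain the root is covered by the subtrees rooted at those of its elements whose parents lie outside it. Applying this to a set or to its complement shows that the conductance $\Phi$ is at least $\varepsilon/2$. The spectral gap of a reversible chain is at least $\Phi^2/2$ (Sinclair and Jerrum, 1989), here at least $\varepsilon^2/8$. The kernel of one block has a nonnegative spectrum, so the product of the two blocks has the same gap. By (6), the limiting asymptotic variance is at most

$$1+2\cdot4\varepsilon^2\cdot\frac8{\varepsilon^2}=65.$$

*Passing to the limit for backward sampling.* The asymptotic variance of a finite chain is continuous at every transition matrix with a single recurrent class, because the fundamental matrix is.

For fixed $\eta$, the support of $\pi$ does not depend on $\zeta$. The transition probabilities of BS on this support are bounded rational functions of $\zeta$, so they converge as $\zeta\to0$. From any reference, the path $(0,\circ,\dots,0,\circ)$ is generated and selected with a probability bounded away from zero as $\zeta\to0$. The limiting matrix thus has a single recurrent class, which lies in the closed set of good paths.

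As $\eta\to0$, the restriction of this matrix to the good paths converges to the irreducible matrix described above. Hence $\sigma^2_{\rm BS}(f)\le66$ for small enough $\eta$ and then small enough $\zeta$. ∎
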